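\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator\Fix{Fix}
\def\R{\mathbb{R}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{ft}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}

\title{Maximal chains and the Zhou fixed point theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The fixed points of a V-ascending correspondence on a complete lattice are known to form a nonempty complete lattice when the values are nonempty, chain-complete in one direction and chain-bounded in the other. We prove that it is enough for each value to have one minimal or maximal element through which all its maximal chains are complete. Under this condition, a weakly ascending correspondence already has a fixed point, and its fixed points form a complete lattice if the values are stable under joins with lower fixed points and meets with higher ones. For classes of values closed under retracts, the condition is also necessary. We give an application to games with ordinal complementarities, arbitrarily many players and a subcomplete sublattice of feasible profiles, in which the same condition on upper level sets replaces semicontinuity of the payoffs.
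\end{abstract}
\maketitle

\section{Introduction}
Order-theoretic fixed point theorems produce equilibria in models that offer neither convexity nor continuity. They also describe how the equilibria are ordered. The prototype is due to Tarski.

\begin{ft}[{\cite[Theorem 1]{Tar55}}]\label{ft:Tarski}
The fixed points of an increasing map from a nonempty complete lattice to itself form a nonempty complete lattice.
\end{ft}

Best replies are usually set-valued, so one needs a version for correspondences $F:S\to 2^S$, with $\Fix(F):=\{x\in S:x\in F(x)\}$. The terminology used below is collected in Definitions \ref{df:poset} and \ref{df:asc}. Veinott \cite{Vei92} and Zhou \cite[Theorem 1]{Zho94} reach Tarski's conclusion for ascending correspondences whose values are nonempty subcomplete sublattices. Yu \cite[Theorems 1.2 and 1.3]{Yu24a} shows that $F$ need only be V-ascending, with nonempty values that are either all chain-subcomplete or all complete lattices in their own order. These two theorems are our starting point. A later paper merges them as follows.

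\begin{ft}[{\cite[Theorem 1.8]{Yu24b}}]\label{ft:Yu}
If a V-ascending correspondence from a nonempty complete lattice to itself has nonempty values that are chain-complete downwards and chain-bounded above, then its fixed points form a nonempty complete lattice.
\end{ft}

The variant \cite[Theorem 2.7]{Yu24b} weakens one half of V-ascendingness, at the price of chain-subcompleteness in one direction. Calciano \cite[Theorem 13]{Cal10} and Sabarwal \cite[Theorem 4]{Sab23} put their hypotheses on the intersections of the values with intervals. The criterion \cite[Theorem 5.1]{Yu24b} contains both of their results. Among other things, it asks that the values be chain-bounded above, and that the maximal elements of $F(x)$ lie below those of $F(x')$ whenever $x<x'$. Che, Kim and Kojima \cite[Theorem 5]{CKK26} go in another direction and relax the lattice structure of the domain, which we keep.

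For the larger class of weakly ascending correspondences, the closest result is Kukushkin's \cite[Theorem 2.2]{Kuk13}. In the form used in \cite[Sections 3 and 4]{Yu24c}, it provides an increasing selection when every value is chain-complete upwards and has a minimal element, or when every value has the dual property. With Fact \ref{ft:Tarski} this gives a fixed point, but no information on the structure of $\Fix(F)$.

\subsection*{Main results}
We drop the requirement that chains have suprema, infima or even bounds in the values. Call a poset \emph{gapless} if it is nonempty and each of its maximal chains is complete in its own order. Call an element $p$ of a poset an \emph{anchor} if $p$ is minimal or maximal and each maximal chain through $p$ is complete. The values in Fact \ref{ft:Yu} are gapless, and a gapless poset has an anchor. Neither implication can be reversed (Example \ref{eg:values}).

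\begin{thm}\label{thm:V}
Let $F$ be a V-ascending correspondence from a nonempty complete lattice to itself. If each value of $F$ has an anchor, then $\Fix(F)$ is a nonempty complete lattice.
\end{thm}

The monotonicity hypothesis can be weakened at the same time. Weak ascendingness suffices for existence. For the lattice structure, V-ascendingness is needed only against the fixed points.

\begin{thm}\label{thm:weak}
Let $F$ be a weakly ascending correspondence from a nonempty complete lattice $S$ to itself, each value of which has an anchor. Then $F$ has a fixed point. Suppose in addition that for all $e\in\Fix(F)$, $x\in S$ and $y\in F(x)$,
\begin{enumerate}
\item[(a)] $x<e$ implies $e\wedge y\in F(x)$, and
\item[(b)] $x>e$ implies $e\vee y\in F(x)$.
\end{enumerate}
Then $\Fix(F)$ is a complete lattice.
\end{thm}

We prove a slightly stronger form, Theorem \ref{thm:general}, which also contains \cite[Theorem 2.7]{Yu24b}. Examples \ref{eg:values} and \ref{eg:weak} lie outside all the lattice structure theorems for complete lattices quoted above. The main step is Theorem \ref{thm:selection}, which extends the quoted form of Kukushkin's theorem to values with anchors and allows prescribed bounds on the selection.

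Complete lattices form a class of posets closed under retracts, and so do the posets allowed in Fact \ref{ft:Yu}. The next theorem identifies the largest class of this kind for which Zhou's conclusion holds.

\begin{thm}\label{thm:optimal}
For a class $\mathcal C$ of nonempty posets that is closed under retracts, the following are equivalent.
\begin{enumerate}
\item\label{it:anch} Every member of $\mathcal C$ has an anchor.
\item\label{it:gapless} Every member of $\mathcal C$ is gapless.
\item\label{it:lattice} For every V-ascending correspondence $F$ from a nonempty complete lattice to itself with values in $\mathcal C$, the poset $\Fix(F)$ is a nonempty complete lattice.
\item\label{it:exist} Every weakly ascending correspondence from a nonempty complete lattice to itself with values in $\mathcal C$ has a fixed point.
\end{enumerate}
The class of all gapless posets is closed under retracts, so it is the largest such class.
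\end{thm}

Our application concerns games whose feasible profiles need not form a product. Such games are treated in \cite[Theorem 1.4]{Yu24a} for finitely many players with supermodular, order upper semicontinuous payoffs. We allow any set of players and use only ordinal hypotheses, which are stated in Definition \ref{df:game}.

\begin{thm}\label{thm:game}
Consider a game whose feasible profiles form a nonempty subcomplete sublattice of a product of complete lattices. Suppose that each upper level set $L_i(x)$ of each player has an anchor. If the game is weakly complementary, then it has a Nash equilibrium. If it is complementary, then its Nash equilibria form a nonempty complete lattice.
\end{thm}

\section{Preliminaries}
This section fixes the terminology, tests the hypotheses on examples and proves the lemmas that we need. We use the axiom of choice. Subsets of posets carry the induced order, and chains may be empty unless stated otherwise. We write $A\le B$ if $a\le b$ for all $a\in A$ and $b\in B$, and we omit the braces around singletons.

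\begin{df}\label{df:poset}
Let $P$ be a poset.
\begin{enumerate}
\item A nonempty poset is a \emph{complete lattice} if all its subsets have suprema, or equivalently infima. A chain with this property is called \emph{complete}.
\item We say that $P$ is \emph{chain-complete upwards} if each nonempty chain has a supremum in $P$, and \emph{chain-bounded above} if each nonempty chain has an upper bound in $P$. The words \emph{downwards} and \emph{below} refer to the dual notions.
\item A subset of a complete lattice $S$ is a \emph{subcomplete sublattice} if it contains the supremum and the infimum in $S$ of each of its nonempty subsets. It is \emph{chain-subcomplete} if this holds for its nonempty chains, and \emph{chain-subcomplete downwards} if it contains the infima in $S$ of these chains.
\item A poset $Q$ is a \emph{retract} of $P$ if there are increasing maps $\iota:Q\to P$ and $\rho:P\to Q$ with $\rho\circ\iota=\mathrm{id}_Q$.
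\end{enumerate}
\end{df}

\begin{df}[\cite{Vei92}]\label{df:asc}
Let $T$ be a poset, $Y$ a lattice and $F:T\to2^Y$ a correspondence. For $y\in F(t)$ and $y'\in F(t')$, consider the two statements
\[
y\wedge y'\in F(t),\qquad y\vee y'\in F(t').
\]
We call $F$ \emph{ascending} if both hold whenever $t\le t'$, and \emph{V-ascending} if both hold whenever $t<t'$. It is \emph{lower} (resp.\ \emph{upper}) \emph{V-ascending} if the first (resp.\ second) holds whenever $t<t'$. It is \emph{weakly ascending} if at least one of the two holds for each choice of $t<t'$, $y$ and $y'$.
\end{df}

\begin{df}\label{df:absorb}
A subset $P$ of a lattice $Y$ \emph{absorbs} an element $u\in Y$ if, for every $y\in P$ and every chain $D\subset P$ with $u\vee y\le D$, there is $z\in P$ with $u\vee y\le z\le D$.
\end{df}

If $u\vee y\in P$ for all $y\in P$, then $P$ absorbs $u$. If $P$ absorbs $u$, then the case $D=\emptyset$ shows that every maximal element of $P$ lies above $u$.

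The first two examples show that Theorems \ref{thm:V} and \ref{thm:weak} apply in new cases.

\begin{eg}\label{eg:values}
On $S=[0,3]^2$, put $\sigma(x)=x_1+x_2$, $p=(1,2)$ and $q=(2,1)$. Write $\Delta I=\{(s,s):s\in I\}$, and let
\[
P=\Delta[0,1)\cup\{p,q\}\cup\Delta(2,3],\qquad Q=\{p\}\cup\{(s,1):1<s<2\}.
\]
The two maximal chains of $P$ are isomorphic to $[0,1]$, so $P$ is gapless. However, $\Delta[0,1)$ has no supremum in $P$, and $\Delta(2,3]$ has no infimum in $P$. The poset $Q$ has the anchor $p$, but it is chain-bounded neither above nor below. Define
\[
F(x)=\begin{cases}
\Delta[0,\sigma(x)/3]&\text{if }\sigma(x)<3,\\
P&\text{if }x\in\{p,q\},\\
Q&\text{if }\sigma(x)=3\text{ and }x\notin\{p,q\},\\
\Delta[1+\sigma(x)/3,3]&\text{if }\sigma(x)>3.
\end{cases}
\]
Let $x<x'$, $y\in F(x)$ and $y'\in F(x')$. Since $\sigma(x)<\sigma(x')$, one of the two values is a diagonal segment, and $y,y'$ are comparable. If $y'<y$, then $F(x)$ is a lower subset of $F(x')$ or $F(x')$ is an upper subset of $F(x)$, so $y$ and $y'$ lie in both values. Hence $F$ is V-ascending and Theorem \ref{thm:V} applies. Indeed, $\Fix(F)=\{(0,0),p,q,(3,3)\}$.

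The gapless value $P$ already rules out Fact \ref{ft:Yu} and \cite[Theorem 2.7]{Yu24b}, together with their duals. The value $Q$ rules out \cite[Theorem 5.1]{Yu24b} and its dual as well.
\end{eg}

\begin{eg}\label{eg:weak}
On the chain $\{0,1,\dots,6\}$, set $F(0)=\{0\}$, $F(1)=F(4)=\{5,6\}$, $F(2)=\{5\}$ and $F(3)=F(5)=F(6)=\{6\}$. If $x<x'$, $6\in F(x)$ and $5\in F(x')$, then $x=1$ or $x'=4$. Thus $F$ is weakly ascending. Its fixed points are $0$ and $6$, so (a) and (b) of Theorem \ref{thm:weak} hold. The pair $1<2$ shows that $F$ is not upper V-ascending and that $\max F$ is not increasing. The pair $3<4$ shows that $F$ is not lower V-ascending and that $\min F$ is not increasing. So Fact \ref{ft:Yu}, \cite[Theorems 2.7 and 5.1]{Yu24b} and their duals do not apply.
\end{eg}

The next two examples show that certain parts of the hypotheses cannot be deleted.

\begin{eg}
On $[0,1]$, let $F(x)=[0,x]$ for $x<1$ and $F(1)=\{0\}$. This correspondence is lower V-ascending with gapless values, but $\Fix(F)=[0,1)$. Hence (b) cannot be omitted from Theorem \ref{thm:weak}. By duality, neither can (a).
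\end{eg}

\begin{eg}
Adjoin to $[0,1]$ a point $p$ with $0<p<1$ that is incomparable with all of $(0,1)$, and call the resulting complete lattice $S$. The constant correspondence with value $P=S\setminus\{1/2\}$ is ascending, and its fixed point set $P$ is not complete. The only maximal chain through $p$ is the complete chain $\{0,p,1\}$. So in the definition of an anchor one cannot drop ``minimal or maximal'', nor replace ``each maximal chain'' by ``some maximal chain''.
\end{eg}

We now turn to the lemmas. The first is elementary, and it is included for completeness.

\begin{lm}\label{lm:basic}
Let $P$ be a poset.
\begin{enumerate}
\item\label{it:interp} $P$ is gapless if and only if, for all chains $C\le D$ in $P$, there is $z\in P$ with $C\le z\le D$.
\item\label{it:upper} If $P$ is gapless, then so is the set of upper bounds of any chain in $P$. Moreover, $P$ has a minimal element, and every minimal element is an anchor.
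\item\label{it:cone} A minimal or maximal element $p$ is an anchor if and only if the elements comparable with $p$ form a gapless poset.
\item\label{it:old} If $P$ is nonempty, chain-complete downwards and chain-bounded above, then it is gapless. If $P$ is chain-complete upwards, then every minimal element is an anchor.
\end{enumerate}
\end{lm}
\begin{proof}
(\ref{it:interp}) If $P$ is gapless, extend $C\cup D$ to a maximal chain $K$ and take $z=\sup_KC$. Conversely, the case $C=D=\emptyset$ shows that $P$ is nonempty. Let $K$ be a maximal chain and $A\subset K$. Let $D$ be the set of upper bounds of $A$ in $K$, and let $C=K\setminus D$. An element $z$ with $C\le z\le D$ is comparable with all of $K$, so $z\in K$. If $z\in D$, then $z=\sup_KA$. Otherwise some $a\in A$ satisfies $a>z$. Then $a\notin C$, so $a\in D$ and $a=\max A$. Hence $K$ is complete.

(\ref{it:upper}) If $C\le D$ are chains of upper bounds of a chain $E$, apply (\ref{it:interp}) to the chains $E\cup C\le D$. The least element of a maximal chain is minimal in $P$. The last assertion is immediate from the definitions.

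(\ref{it:cone}) The maximal chains of $P$ through $p$ are exactly the maximal chains of the set of elements comparable with $p$.

(\ref{it:old}) For the first assertion, apply (\ref{it:interp}) with $z=\inf_PD$ if $D\neq\emptyset$, and with an upper bound of $C$ if $D=\emptyset$. For the second, let $p$ be minimal and let $C\le D$ be chains above $p$. Take $z=\sup_P(C\cup\{p\})$, and use (\ref{it:interp}) and (\ref{it:cone}).
\end{proof}

Lemma \ref{lm:cut} takes over the role of Veinott's lemma \cite[Lemma 2.7]{Yu24a}. Its proof adapts an argument from the proof of \cite[Theorem 1.8]{Yu24b}, with a maximal lower bound in place of an infimum.

\begin{lm}\label{lm:cut}
Let $P$ be a gapless subset of a lattice $Y$, and let $U,V\subset Y$.
\begin{enumerate}
\item If $P$ absorbs every element of $U$, then $\{y\in P:U\le y\}$ is gapless.
\item If $v\wedge y\in P$ for all $v\in V$ and $y\in P$, then $\{y\in P:y\le V\}$ is gapless.
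\end{enumerate}
\end{lm}
\begin{proof}
Let $C\le D$ be chains in $\{y\in P:U\le y\}$, and put $Q=\{y\in P:C\le y\le D\}$. By Lemma \ref{lm:basic} (\ref{it:interp}), the set $Q$ is nonempty. The same lemma, applied to $E\le D$, shows that every nonempty chain $E\subset Q$ has an upper bound in $Q$. By Zorn's lemma, $Q$ has a maximal element $y$. For $u\in U$ we have $u\vee y\le D$, so there is $z\in P$ with $u\vee y\le z\le D$. Then $z\in Q$, and maximality gives $z=y$. Hence $U\le y$, and the first assertion follows from Lemma \ref{lm:basic} (\ref{it:interp}).

Gaplessness is self-dual, so the second assertion follows from the first by reversing the order.
\end{proof}

\begin{lm}\label{lm:twosided}
Let $P$ be a subset of a lattice $Y$, let $p$ be an anchor of $P$, and let $U\le V$ be subsets of $Y$. Suppose that $P$ absorbs every element of $U$, and that $v\wedge y\in P$ for all $v\in V$ and $y\in P$. Then
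\[
\{y\in P: y\text{ is comparable with }p\text{ and }U\le y\le V\}
\]
is gapless.
\end{lm}
\begin{proof}
The set $P'$ of elements of $P$ comparable with $p$ is gapless by Lemma \ref{lm:basic} (\ref{it:cone}). We check that $P'$ inherits the two hypotheses on $P$. Fix $u\in U$ and $v\in V$.

If $p$ is minimal, then $P'=\{y\in P:y\ge p\}$ is an upper subset of $P$, so it absorbs $u$. Also $v\wedge p\in P$ forces $p\le v$, so $P'$ is stable under meets with $v$.

If $p$ is maximal, then $P'=\{y\in P:y\le p\}$ is a lower subset of $P$, so it is stable under meets with $v$. Also $u\le p$. Given $y\in P'$ and a chain $D\subset P'$ with $u\vee y\le D$, apply Definition \ref{df:absorb} in $P$ to the chain $D\cup\{p\}$. The resulting element $z$ lies in $P'$, so $P'$ absorbs $u$.

By Lemma \ref{lm:cut}, the set $Q=\{y\in P':U\le y\}$ is gapless. As $U\le V$, it is stable under meets with elements of $V$. A second application of Lemma \ref{lm:cut} shows that $\{y\in Q:y\le V\}$ is gapless.
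\end{proof}

\begin{lm}\label{lm:restrict}
Let $F:T\to2^Y$ be weakly ascending. Let $U_t,V_t\subset Y$ for $t\in T$, with $U_t\subset U_{t'}$ and $V_t\supset V_{t'}$ whenever $t<t'$. Then the correspondence $t\mapsto\{y\in F(t):U_t\le y\le V_t\}$ is weakly ascending.
\end{lm}
\begin{proof}
If $t<t'$, $U_t\le y\le V_t$ and $U_{t'}\le y'\le V_{t'}$, then $U_t\le y\wedge y'\le V_t$ and $U_{t'}\le y\vee y'\le V_{t'}$.
\end{proof}

\section{Proofs of Theorems \ref{thm:V} and \ref{thm:weak}}
Both theorems rest on the following selection theorem.

\begin{thm}\label{thm:selection}
Let $T$ be a poset, $Y$ a lattice, and $F:T\to2^Y$ a weakly ascending correspondence each value of which has an anchor. Let $U\le V$ be subsets of $Y$, possibly empty. Suppose that every value of $F$ absorbs every element of $U$ and is stable under meets with every element of $V$. Then there is an increasing map $r:T\to Y$ such that $r(t)\in F(t)$ and $U\le r(t)\le V$ for all $t\in T$.
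\end{thm}
\begin{proof}
\emph{Step 1: reduction to gapless values.} Choose an anchor $p(t)$ of each $F(t)$. Let $T_-$ be the set of $t$ for which $p(t)$ is minimal in $F(t)$, and let $T_+=T\setminus T_-$. Thus $p(t)$ is maximal for $t\in T_+$. Put
\begin{gather*}
U_t=U\cup\{p(s):s\in T_-,\ s\le t\},\qquad V_t=V\cup\{p(s):s\in T_+,\ s\ge t\},\\
G(t)=\{y\in F(t):U_t\le y\le V_t\}.
\end{gather*}
By Lemma \ref{lm:restrict}, the correspondence $G$ is weakly ascending. We show that its values are gapless.

Let $s\in T_-$, $s<t$ and $y\in F(t)$. Either $p(s)\vee y\in F(t)$ or $p(s)\wedge y\in F(s)$. In the second case, minimality gives $p(s)\le y$, so that $p(s)\vee y=y$. Together with the dual argument, this proves that for all $y\in F(t)$,
\begin{equation}\label{eq:stable}
\begin{aligned}
p(s)\vee y&\in F(t)\quad\text{if }s\in T_-\text{ and }s<t,\\
p(s)\wedge y&\in F(t)\quad\text{if }s\in T_+\text{ and }s>t.
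\end{aligned}
\end{equation}
Define $U_t'$ and $V_t'$ in the same way as $U_t$ and $V_t$, but with $s<t$ and $s>t$ respectively. By \eqref{eq:stable} and the hypotheses, $F(t)$ absorbs every element of $U_t'$ and is stable under meets with every element of $V_t'$.

Next we check that $U_t'\le V_t'$. Let $s\in T_-$ and $s'\in T_+$ satisfy $s<t$ and $s'>t$, where they occur. We know that $U\le V$. We have $p(s)\le V$, because $v\wedge p(s)\in F(s)$ for $v\in V$ and $p(s)$ is minimal. We have $U\le p(s')$, because $F(s')$ absorbs the elements of $U$ and $p(s')$ is maximal. Finally, \eqref{eq:stable} gives $p(s)\vee p(s')\in F(s')$, so $p(s)\le p(s')$.

The set $G(t)$ consists of the elements $y\in F(t)$ that are comparable with $p(t)$ and satisfy $U_t'\le y\le V_t'$. By Lemma \ref{lm:twosided}, it is gapless.

\emph{Step 2: a transfinite iteration.} For each ordinal $\alpha$, we define recursively
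\[
G_\alpha(t)=\{y\in G(t): y\ge m_\beta(s)\text{ for all }\beta<\alpha\text{ and }s\le t\},
\]
and we choose a minimal element $m_\alpha(t)$ of $G_\alpha(t)$ for every $t\in T$. By Lemma \ref{lm:restrict}, each $G_\alpha$ is weakly ascending. We prove along with the recursion that its values are gapless, so that the choice is possible by Lemma \ref{lm:basic} (\ref{it:upper}). The definition gives
\begin{equation}\label{eq:mono}
m_\beta(s)\le m_\gamma(t)\quad\text{whenever }\beta<\gamma\text{ and }s\le t.
\end{equation}

For $\alpha=0$ we have $G_0=G$. For $\alpha=\beta+1$ we have
\[
G_\alpha(t)=\{y\in G_\beta(t):y\ge m_\beta(s)\text{ for all }s\le t\}.
\]
This is the correspondence that Step 1 produces from $G_\beta$, the minimal anchors $m_\beta(t)$ and $U=V=\emptyset$. So its values are gapless.

Let $\alpha$ be a limit ordinal. By \eqref{eq:mono}, the set $E=\{m_\beta(t):\beta<\alpha\}$ is a chain in $G(t)$. Moreover, $m_\beta(s)\le m_{\beta+1}(t)\in E$ for $\beta<\alpha$ and $s\le t$. Hence $G_\alpha(t)$ is exactly the set of upper bounds of $E$ in $G(t)$. It is gapless by Lemma \ref{lm:basic} (\ref{it:upper}).

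\emph{Step 3: the selection.} The maps from $T$ to $Y$ form a set, so $m_\beta=m_\gamma$ for some ordinals $\beta<\gamma$. By \eqref{eq:mono}, the map $r=m_\beta$ is increasing. Since $r(t)\in G(t)$, it has the required properties.
\end{proof}

Note that the limit step uses no supremum of $E$. It keeps all the upper bounds of $E$, and the next stage chooses a minimal one among them.

\begin{thm}\label{thm:general}
Theorem \ref{thm:weak} holds with \textup{(b)} replaced by the weaker condition
\begin{enumerate}
\item[(b$'$)] $F(x)$ absorbs $e$ whenever $e\in\Fix(F)$ and $x>e$.
\end{enumerate}
\end{thm}
\begin{proof}
Theorem \ref{thm:selection} with $T=Y=S$ and $U=V=\emptyset$ gives an increasing selection of $F$. It has a fixed point by Fact \ref{ft:Tarski}. This proves the first assertion.

Now assume (a) and (b$'$). Let $U$ be any subset of $\Fix(F)$, and let $V$ be the set of upper bounds of $U$ in $\Fix(F)$. Either set may be empty. Put $a=\sup_SU$ and $b=\inf_SV$, so that $a\le b$. A fixed point in the interval $T=[a,b]$ is an upper bound of $U$ lying below $V$, hence it is the supremum of $U$ in $\Fix(F)$. It therefore suffices to find one.

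We may assume that neither $a$ nor $b$ is fixed. Then $u<x<v$ for all $u\in U$, $x\in T$ and $v\in V$. By (a) and (b$'$), Theorem \ref{thm:selection} applies to the restriction of $F$ to $T$ and the sets $U\le V$. It gives an increasing map $r:T\to S$ with $r(x)\in F(x)$ and $U\le r(x)\le V$. So $r$ maps the complete lattice $T$ to itself. By Fact \ref{ft:Tarski}, it has a fixed point, which is a fixed point of $F$ in $T$.
\end{proof}

Since (b) implies (b$'$), Theorem \ref{thm:weak} follows. A V-ascending correspondence is weakly ascending, and it satisfies (a) and (b) because $e\in F(e)$. This proves Theorem \ref{thm:V}.

\begin{rk}
By Lemma \ref{lm:basic} (\ref{it:old}), Theorem \ref{thm:V} contains Fact \ref{ft:Yu}, and with it \cite[Theorems 1.2 and 1.3]{Yu24a} and Zhou's theorem.

In \cite[Theorem 2.7]{Yu24b}, up to duality, $F$ is lower V-ascending with nonempty values that are chain-subcomplete downwards and chain-bounded above. It is also assumed that for $x<x'$, any $y\in F(x)$ and $y'\in F(x')$ have a common upper bound in $F(x')$. Such an $F$ is weakly ascending, has gapless values and satisfies (a). It also satisfies (b$'$): take $z=\inf_SD$ if $D\ne\emptyset$, and use the last assumption if $D=\emptyset$. So that result is a case of Theorem \ref{thm:general}.

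When $F$ is V-ascending and all its values are gapless, one can also combine Lemma \ref{lm:cut} with \cite[Theorem 5.1]{Yu24b}. Examples \ref{eg:values} and \ref{eg:weak} show that this route is not available in general.
\end{rk}

\section{Proof of Theorem \ref{thm:optimal}}
Let $Q$ be a retract of a gapless poset $P$, with maps $\iota$ and $\rho$. For chains $C\le D$ in $Q$, pick $z\in P$ with $\iota(C)\le z\le\iota(D)$. Then $C\le\rho(z)\le D$. By Lemma \ref{lm:basic} (\ref{it:interp}), the class of gapless posets is closed under retracts.

Lemma \ref{lm:basic} (\ref{it:upper}) shows that (\ref{it:gapless}) implies (\ref{it:anch}). Theorems \ref{thm:V} and \ref{thm:weak} show that (\ref{it:anch}) implies (\ref{it:lattice}) and (\ref{it:exist}). It remains to prove that (\ref{it:lattice}) and (\ref{it:exist}) both fail if some $P\in\mathcal C$ has a maximal chain $K$ that is not complete.

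Every maximal chain is a retract, by a theorem of Duffus, Rival and Simonovits \cite{DRS80}. We recall the argument. Fix an auxiliary well-ordering of $K$. For $y\in P$, let $N(y)$ be the set of $k\in K$ for which neither $k<y$ nor $k>y$ holds. It equals $\{y\}$ if $y\in K$, and it is always nonempty because $K$ is maximal. Let $\rho(y)$ be its first element. Suppose that $y<y'$, but that $k=\rho(y)$ is strictly above $k'=\rho(y')$. Each of $k<y'$ and $k'<y$ would give $k'<y'$, and each of $k>y'$ and $k'>y$ would give $k>y$. So $k$ and $k'$ both lie in $N(y)\cap N(y')$. This forces $k=k'$, a contradiction. Hence $\rho$ is increasing, and $K\in\mathcal C$. Singletons are retracts of $K$, so they also belong to $\mathcal C$.

Let $S$ be the complete chain of all lower subsets of $K$, ordered by inclusion. We identify $k\in K$ with $\{k'\in K:k'\le k\}$. The constant correspondence on $S$ with value $K$ is ascending, and its fixed point set is $K$. So (\ref{it:lattice}) fails.

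For (\ref{it:exist}), we adapt the construction in Davis's converse to Tarski's theorem \cite{Dav55}. By Lemma \ref{lm:basic} (\ref{it:interp}), there are chains $C\le D$ in $K$ with no element of $K$ between them. Put
\[
A=\{k\in K:k<c\text{ for some }c\in C\},\quad B=\{k\in K:k>d\text{ for some }d\in D\}.
\]
These sets partition $K$ into a lower and an upper subset, with $C\subset A$ and $D\subset B$. So $A$ has no greatest element and $B$ has no least element. Let $g\in S$ be the lower set $A$. Then $g\notin K$ and $\sup_SA=g=\inf_SB$.

Choose a well-ordered cofinal subset $A'$ of $A$ and a dually well-ordered coinitial subset $B'$ of $B$. For $x<g$, let $h(x)$ be the least element of $A'$ strictly above $x$. For $x>g$, let $h(x)$ be the greatest element of $B'$ strictly below $x$. The map $h:S\setminus\{g\}\to K$ is increasing and has no fixed point. Define
\[
F(g)=K,\qquad F(x)=\{h(x)\}\quad\text{for }x\ne g.
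\]
The values of $F$ lie in $\mathcal C$, and $F$ has no fixed point. To see that $F$ is weakly ascending, let $x<x'$, $y\in F(x)$ and $y'\in F(x')$. If $x=g$, then $y\wedge y'\in K=F(x)$. If $x'=g$, then $y\vee y'\in K=F(x')$. Otherwise $y\le y'$. So (\ref{it:exist}) fails, and the proof is finished.

\section{Nash equilibria of games with complementarities}
We describe the model, compare it with the usual ones and prove Theorem \ref{thm:game}.

\begin{df}\label{df:game}
A \emph{game} is given by a nonempty set $N$ of players, a nonempty complete lattice $S_i$ for each $i\in N$, a nonempty subcomplete sublattice $S$ of $\prod_{i\in N}S_i$, and payoffs $f_i:S\to\R$. For $x\in S$, let
\begin{align*}
S_i(x)&=\{y\in S_i:(y,x_{-i})\in S\},\\
L_i(x)&=\{y\in S_i(x):f_i(y,x_{-i})\ge f_i(x)\},
\end{align*}
and let $R_i(x)$ be the set of maximizers of $f_i(\cdot,x_{-i})$ on the lattice $S_i(x)$. A \emph{Nash equilibrium} is a profile $x\in S$ with $x_i\in R_i(x)$ for all $i$.

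The game is \emph{complementary} if, for all $i\in N$ and all $x,x'\in S$ with $x_{-i}\le x'_{-i}$,
\begin{align}
f_i(x)\ge f_i(x\wedge x')&\implies f_i(x\vee x')\ge f_i(x'),\label{eq:Q1}\\
f_i(x)> f_i(x\wedge x')&\implies f_i(x\vee x')> f_i(x').\label{eq:Q2}
\end{align}
It is \emph{weakly complementary} if, for the same $i$, $x$ and $x'$, we only have
\begin{equation}\label{eq:W}
f_i(x)> f_i(x\wedge x')\implies f_i(x\vee x')\ge f_i(x').
\end{equation}
\end{df}

\begin{rk}
Let $S_{-i}$ be the image of $S$ under $x\mapsto x_{-i}$. Suppose that each $f_i$ extends to a function on $S_i\times S_{-i}$ that is quasisupermodular in the first variable and has the single crossing property of Milgrom and Shannon \cite{MS94}. Then the game is complementary. Indeed, quasisupermodularity turns the comparison of $x_i$ with $x_i\wedge x_i'$ at $x_{-i}$ into that of $x_i\vee x_i'$ with $x_i'$ at $x_{-i}$, and single crossing carries the latter to $x'_{-i}$. This includes payoffs that are supermodular with increasing differences on $S_i\times S_{-i}$, as in \cite[Chapter 4]{Top98}.

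If $f_i(\cdot,x_{-i})$ is order upper semicontinuous in the sense of \cite{MR90}, then $L_i(x)$ is chain-subcomplete, so it has an anchor. For games with $S=\prod_iS_i$, the paper \cite[Theorems 4.5 and 4.11]{Yu24c} uses level sets that are chain-complete in one direction. It also allows other weakenings of quasisupermodularity, which we do not consider.
\end{rk}

It is not enough to impose supermodularity on the sections of $S$ and increasing differences on the rectangles contained in $S$. In particular, \cite[Theorem 1.4]{Yu24a} should be read with a convention such as the one in the preceding remark.

\begin{eg}
Let $S_1=\{0,1\}^2$, $S_2=\{0,1\}$ and $S=\{((a,b),b):a,b\in\{0,1\}\}$. Put $f_1((a,b),b)=|a-b|$ and $f_2=0$. All sections of $S$ are chains, and $S$ contains no nondegenerate rectangle. The equilibria are $((1,0),0)$ and $((0,1),1)$, which are incomparable.
\end{eg}

We first show that best replies exist. The idea of obtaining a maximizer from an increasing selection of level sets is taken from \cite[Theorem 3.2]{Yu24c}. The proof there uses infima of chains. We avoid them by repeating each level set cofinally often.

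\begin{lm}\label{lm:max}
Let $X$ be a nonempty lattice, and let $f:X\to\R$ be such that $f(y)>f(y\wedge y')$ implies $f(y\vee y')\ge f(y')$. If $\{y\in X:f(y)\ge f(x)\}$ has an anchor for every $x\in X$, then $f$ attains its maximum.
\end{lm}
\begin{proof}
Let $\kappa$ be an infinite regular cardinal larger than $|X|$. Choose a family $(x_\alpha)_{\alpha<\kappa}$ in which every element of $X$ occurs $\kappa$ times, and put $F(\alpha)=\{y\in X:f(y)\ge f(x_\alpha)\}$. For $y\in F(\alpha)$ and $y'\in F(\alpha')$, we have $f(y\wedge y')\ge f(y)$ or $f(y\vee y')\ge f(y')$. So $F:\kappa\to2^X$ is weakly ascending.

By Theorem \ref{thm:selection}, it has an increasing selection $r$. By regularity of $\kappa$, the map $r$ takes some value $y$ on an unbounded set. Being increasing, it is eventually equal to $y$. Each $x\in X$ occurs as $x_\alpha$ for arbitrarily large $\alpha$, so $f(y)\ge f(x)$.
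\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:game}]
Condition \eqref{eq:W} holds in both cases. By Lemma \ref{lm:max}, applied to $f_i(\cdot,x_{-i})$ on $S_i(x)$, the set $R_i(x)$ is nonempty. For $y\in R_i(x)$ we have $R_i(x)=L_i(y,x_{-i})$, so $R_i(x)$ has an anchor.

Let $x\le x'$ in $S$, $y\in R_i(x)$ and $y'\in R_i(x')$. The profiles $z=(y,x_{-i})$ and $z'=(y',x'_{-i})$ lie in $S$, and so do
\[
z\wedge z'=(y\wedge y',x_{-i}),\qquad z\vee z'=(y\vee y',x'_{-i}).
\]
If $y\wedge y'\notin R_i(x)$, then \eqref{eq:W} gives $y\vee y'\in R_i(x')$. Hence $R_i:S\to2^{S_i}$ is weakly ascending. If the game is complementary, then \eqref{eq:Q1} gives $y\vee y'\in R_i(x')$. Also \eqref{eq:Q2} gives $y\wedge y'\in R_i(x)$, since otherwise $y'$ would not be optimal. So in that case $R_i$ is ascending.

In the weakly complementary case, let $U=V=\emptyset$. In the complementary case, let $U$ be any set of equilibria, and let $V$ be the set of equilibria above $U$. It suffices to find an equilibrium in
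\[
T=\{x\in S:U\le x\le V\},
\]
since in the second case it is the supremum of $U$ among the equilibria. The set $T$ is a nonempty closed interval of $S$.

Let $x\in T$, $u\in U$ and $v\in V$. Since $u_i\in R_i(u)$, $v_i\in R_i(v)$ and $R_i$ is ascending, $R_i(x)$ is stable under joins with $u_i$ and meets with $v_i$. Theorem \ref{thm:selection} therefore gives, for each $i$, an increasing map $r_i:T\to S_i$ with $r_i(x)\in R_i(x)$ and $u_i\le r_i(x)\le v_i$ for all $u\in U$ and $v\in V$. In particular, $(r_i(x),x_{-i})\in T$ for all $x\in T$.

The profile $(r_i(x))_{i\in N}$ need not be feasible, so we run Tarski's argument one player at a time. The set
\[
C=\{x\in T:r_i(x)\le x_i\text{ for all }i\in N\}
\]
contains $\max T$. Its coordinatewise infimum $c$ lies in $T$, because $S$ is subcomplete. For $x\in C$ we have $r_i(c)\le r_i(x)\le x_i$, so $c\in C$. Fix $i$ and put $c'=(r_i(c),c_{-i})\in T$. Then $c'\le c$, and $r_j(c')\le r_j(c)\le c'_j$ for every $j\in N$. Hence $c'\in C$, and so $c'=c$. Thus $c_i=r_i(c)\in R_i(c)$ for every $i$, and $c$ is an equilibrium in $T$.
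\end{proof}

\section{Conclusion}
On a complete lattice, Zhou's conclusion for V-ascending correspondences needs only the completeness of the maximal chains through one minimal or maximal element of each value. The same hypothesis gives increasing selections and fixed points for weakly ascending correspondences. Imposed on level sets, it gives Nash equilibria of weakly complementary games.

The optimality statement concerns classes of values closed under retracts. It does not say that anchors are necessary for an individual correspondence. Nor do we claim to recover the truncation criteria of \cite{Cal10,Sab23} and \cite[Theorem 5.1]{Yu24b}, which do not assume weak ascendingness.

\end{document}
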